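# A Short Error Analysis of Canonical Correlation Analysis by Iterative Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The L-CCA algorithm of Lu and Foster approximates the top canonical variables of two data matrices by a sequence of inexact least squares fits. Their main theorem bounds its error after finitely many iterations. We give a short proof that follows a single vector through the algorithm and reduces the problem to two scalar geometric sequences. It keeps the exact convergence rate of orthogonal iteration, gives explicit constants, and does not assume that the least squares errors are small or that the iterates have full rank. One exponent in the published statement has to be corrected: the least squares term is of order $r^{t_2}$, not $r^{2t_2}$. A pair of $3\times2$ matrices shows that the printed exponent is false and that the corrected one is sharp.

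## 1 Introduction

Canonical Correlation Analysis (CCA) [7] finds the most correlated directions in the column spaces of two data matrices $\mathbf X$ and $\mathbf Y$. These directions can be computed by projecting back and forth between the two spaces [5], and each projection is a least squares (LS) problem. For large sparse data, Lu and Foster [9] proposed L-CCA, which makes $t_1$ round trips and solves each LS problem approximately with $t_2$ gradient steps. Let $d_1\ge d_2\ge\cdots$ be the canonical correlations, let $\mathbf X_*$ hold the top $k$ canonical variables of $\mathbf X$, and let $r<1$ be the convergence rate of the LS solver. Their main result [9, Theorem 3], with its last exponent corrected, says that the output $\hat{\mathbf X}_{t_1}$ satisfies

$$
\operatorname{dist}(\hat{\mathbf X}_{t_1},\mathbf X_*)\le C_1\Big(\frac{d_{k+1}}{d_k}\Big)^{2t_1}+C_2\,\frac{d_k^2}{d_k^2-d_{k+1}^2}\,r^{t_2}.\tag{1}
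$$

The printed statement has $r^{2t_2}$, which is the order of the *squared* LS error in [9, Theorem 2]. Section 5.1 shows that no choice of constants makes that version true.

The shortest argument we know for a result of this kind is the analysis of the noisy power method by Hardt and Price [6, Lemma 2.3 and Theorem 2.4]. They bound the tangent of a principal angle by a fraction with noise in both numerator and denominator. They turn this into a contraction and check by induction that their noise condition persists. The contraction factor involves the fourth root of the eigenvalue ratio, so it does not give the first term of (1). Later analyses of inexact alternating LS include [2, 3, 11, 12]. Recently [1] treated the noisy power method with momentum through a recurrence for a matrix-valued tangent. The original proof of [9] is in a supplement that is not part of the arXiv text, and we have not consulted it.

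Our contribution is a proof of (1) that never estimates an angle at an intermediate step. We split one vector into its top and bottom canonical components, of lengths $h$ and $\ell$. For a suitable $\delta$, the quantities $h-\delta\ell$ and $\ell-\delta h$ obey separate linear inequalities with no additive error. These can be iterated at once, with no side condition to maintain and no matrix to invert.

The remaining difficulty is that LS errors change the contraction factor, while (1) asks for the unperturbed one. A single use of convexity moves this change into the second term of the bound.

## 2 Background: Canonical Correlation Analysis

### 2.1 Definition

Let $\mathbf X\in\mathbb R^{n\times p_1}$ and $\mathbf Y\in\mathbb R^{n\times p_2}$ have full column rank. We write $\operatorname{col}(\mathbf A)$ for a column space, $\mathbf H_{\mathbf A}$ for the orthogonal projection onto it, and $\|\cdot\|$ for the Euclidean or spectral norm.

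**Definition 1.** The *canonical variables* are orthonormal bases $x_1,\dots,x_{p_1}$ of $\operatorname{col}(\mathbf X)$ and $y_1,\dots,y_{p_2}$ of $\operatorname{col}(\mathbf Y)$ such that $x_i^\top y_j=0$ for $i\ne j$ and $x_i^\top y_i=d_i$, where $d_1\ge d_2\ge\dots\ge0$. We set $d_i=0$ for $i>\min(p_1,p_2)$.

To construct them, put $\mathbf C_{xx}=\mathbf X^\top\mathbf X$ and $\mathbf C_{yy}=\mathbf Y^\top\mathbf Y$, and take a full singular value decomposition $\mathbf C_{xx}^{-1/2}\mathbf X^\top\mathbf Y\mathbf C_{yy}^{-1/2}=\mathbf{UDV}^\top$. The bases are the columns of $\mathbf X\mathbf C_{xx}^{-1/2}\mathbf U$ and $\mathbf Y\mathbf C_{yy}^{-1/2}\mathbf V$. The targets are

$$\mathbf X_*=[x_1,\dots,x_k],\qquad \mathbf Y_*=[y_1,\dots,y_k].$$

In the notation of [9], $k=k_{\rm cca}$ and $\mathbf X_*=\mathbf X\mathbf C_{xx}^{-1/2}\mathbf U_1$.

**Definition 2.** For $n\times k$ matrices $\mathbf W,\mathbf Z$ of rank $k$, let $\operatorname{dist}(\mathbf W,\mathbf Z)=\|\mathbf H_{\mathbf W}-\mathbf H_{\mathbf Z}\|$.

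We use this distance in its standard equivalent form [4, Section 2.6.3]:

$$
\operatorname{dist}(\mathbf W,\mathbf Z)=\max_{0\ne z\in\operatorname{col}(\mathbf W)}\frac{\|z-\mathbf H_{\mathbf Z}z\|}{\|z\|}\le1.\tag{2}
$$

### 2.2 CCA and Projections

The *head* of a vector in $\operatorname{col}(\mathbf X)$ is its projection onto $\operatorname{col}(\mathbf X_*)$, and its *tail* is the remainder. In $\operatorname{col}(\mathbf Y)$ we use $\mathbf Y_*$ in the same way. By Definition 1, projecting from either space onto the other multiplies the $i$th canonical coordinate by $d_i$. It therefore multiplies the length of the head by at least $d_k$, and the length of the tail by at most $d_{k+1}$. This is the only property of CCA that the main proof needs.

## 3 CCA by Inexact Iterative Least Squares

We first allow an arbitrary LS solver. Put $\mathbf H_j=\mathbf H_{\mathbf X}$ for even $j$ and $\mathbf H_j=\mathbf H_{\mathbf Y}$ for odd $j$. Let $\operatorname{QR}(\mathbf W)$ be the $n\times k$ orthonormal factor in a QR decomposition of $\mathbf W$. Its column space contains $\operatorname{col}(\mathbf W)$ whatever the rank of $\mathbf W$.

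> **Algorithm 1: CCA via inexact iterative LS**
>
> **Input:** $\mathbf X$, $\mathbf Y$, a matrix $\mathbf G\in\mathbb R^{p_1\times k}$, an accuracy $\varepsilon\ge0$, and a number of fits $m\ge1$.
>
> 1. Set $\mathbf Q_0=\operatorname{QR}(\mathbf{XG})$.
> 2. For $j=1,\dots,m$, take any $\mathbf W_j$ with columns in the range of $\mathbf H_j$ and $\|\mathbf W_j-\mathbf H_j\mathbf Q_{j-1}\|\le\varepsilon$, and set $\mathbf Q_j=\operatorname{QR}(\mathbf W_j)$.
>
> **Output:** $\mathbf Q_m$.

The range condition holds for every solver that returns fitted values.

**Theorem 1.** *Suppose $d_k>d_{k+1}$ and $\mathbf X_*^\top\mathbf{XG}$ is nonsingular. Define $\theta\in[0,\pi/2)$ by $\sin\theta=\operatorname{dist}(\mathbf{XG},\mathbf X_*)$. For even $m$,*

$$
\operatorname{dist}(\mathbf Q_m,\mathbf X_*)\le\Big(\frac{d_{k+1}}{d_k}\Big)^{m}\tan\theta+\frac{8\varepsilon}{(d_k-d_{k+1})\cos\theta}.
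$$

*For odd $m$ the same bound holds with $\mathbf Y_*$ in place of $\mathbf X_*$ on the left.*

**Proof.** Write $a=d_k$, $b=d_{k+1}$, $\rho=b/a$ and $\delta=4\varepsilon/(a-b)$. The claimed bound is $\rho^m\tan\theta+2\delta/\cos\theta$. Distances are at most $1$, so we may assume $\delta<\cos\theta$. Then $\delta<1$ and $b+2\varepsilon<a-2\varepsilon$.

*Follow one vector.* Take any nonzero $z_0\in\operatorname{col}(\mathbf Q_0)$ and put $z_{j+1}=\mathbf W_{j+1}\mathbf Q_j^\top z_j$. Each $z_j$ lies in $\operatorname{col}(\mathbf Q_j)$, so $\|z_{j+1}-\mathbf H_{j+1}z_j\|\le\varepsilon\|z_j\|$. Let $h_j$ and $\ell_j$ be the lengths of the head and tail of $z_j$ in the range of $\mathbf H_j$. By Section 2.2,

$$
h_{j+1}\ge ah_j-\varepsilon(h_j+\ell_j),\qquad \ell_{j+1}\le b\ell_j+\varepsilon(h_j+\ell_j).\tag{3}
$$

*Separate the two inequalities.* Since $2\varepsilon(1+\delta)\le4\varepsilon=\delta(a-b)$, they give

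$$
\begin{aligned}
h_{j+1}-\delta\ell_{j+1}&\ge(a-2\varepsilon)h_j-(\delta b+2\varepsilon)\ell_j\ge(a-2\varepsilon)(h_j-\delta\ell_j),\\
\ell_{j+1}-\delta h_{j+1}&\le(b+2\varepsilon)\ell_j-(\delta a-2\varepsilon)h_j\le(b+2\varepsilon)(\ell_j-\delta h_j).
\end{aligned}\tag{4}
$$

By (2), $h_0\ge\|z_0\|\cos\theta>\delta\ell_0$. Iterating (4) yields

$$
h_m\ge(a-2\varepsilon)^m(h_0-\delta\ell_0)>0,\qquad \ell_m-\delta h_m\le(b+2\varepsilon)^m\ell_0.\tag{5}
$$

In particular, the linear map $z_0\mapsto z_m$ is injective, so it maps $\operatorname{col}(\mathbf Q_0)$ onto $\operatorname{col}(\mathbf Q_m)$. By (2) it remains to bound $\ell_m/\|z_m\|$.

*Recover the exact rate.* Add $2\varepsilon$ to the numerator and denominator of a fraction smaller than $1$, and then use the convexity of $x^m$:

$$
\Big(\frac{b+2\varepsilon}{a-2\varepsilon}\Big)^m\le\Big(\frac{b+4\varepsilon}{a}\Big)^m=\big((1-\delta)\rho+\delta\big)^m\le\rho^m+\delta.\tag{6}
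$$

Together, (5) and (6) give $(\ell_m-\delta h_m)(h_0-\delta\ell_0)\le(\rho^m+\delta)\ell_0h_m$. Expand the product, drop the nonnegative term $\delta^2h_m\ell_0$, and apply Cauchy–Schwarz:

$$
\ell_mh_0\le(\rho^m+\delta)\ell_0h_m+\delta(h_0h_m+\ell_0\ell_m)\le\big(\rho^m\ell_0+2\delta\|z_0\|\big)\|z_m\|.
$$

Dividing by $h_0\|z_m\|$ finishes the proof, because $\ell_0/h_0\le\tan\theta$ and $\|z_0\|/h_0\le1/\cos\theta$. ∎

**Remark 1.** The estimates (3) correspond to the numerator and denominator in [6, Lemma 2.3]. The combinations in (4) describe the cones $h>\delta\ell$ and $\ell\le\delta h$, and invariant cones are a classical tool in hyperbolic dynamics [8, Section 6.2]. The simplification here comes from iterating these two combinations, dividing only once at the end, and using (6). The result of [6] is more general in other respects: it allows extra columns and a separate condition on the head of the noise.

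### 3.1 A Special Case

For $\varepsilon=0$, Theorem 1 is the classical bound for orthogonal iteration [4]. It also gives the convergence of individual columns stated in [9, Theorem 1].

Suppose $d_1>\dots>d_{k+1}$ and $\mathbf G$ has independent standard normal entries. Almost surely, every leading principal minor of $\mathbf X_*^\top\mathbf{XG}$ is nonzero. Because the second QR factor is triangular, the first $i$ columns of the iterates form a run of Algorithm 1 with target dimension $i$. So, along even $m$, the projection onto these columns tends to $x_1x_1^\top+\dots+x_ix_i^\top$ for every $i\le k$.

Subtracting the limits for $i$ and $i-1$ shows that the $i$th column tends to $x_i$ up to sign. Odd $m$ gives $y_i$. Postponing QR to the last step changes none of these column spaces.

## 4 The L-CCA Algorithm

### 4.1 The Least Squares Solver LING

Let $A\in\mathbb R^{n\times p}$ have singular values $\lambda_1\ge\dots\ge\lambda_p>0$. Let $P$ project onto its top $k_{\rm pc}$ left singular vectors, where $0\le k_{\rm pc}<p$. LING [9, 10] computes the part $Py$ of $\mathbf H_Ay$ directly and the rest by gradient descent.

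> **Algorithm 2: LING**
>
> **Input:** $A$, a vector $y$, and the integers $k_{\rm pc}$ and $t_2$.
>
> 1. Set $\beta_0=0$.
> 2. For $t=0,\dots,t_2-1$, set $\beta_{t+1}=\beta_t+s_tA^\top(y-Py-A\beta_t)$.
>
> **Output:** $\hat y=Py+A\beta_{t_2}$.

As in [10], the step $s_t$ minimizes $\|y-Py-A\beta_{t+1}\|$. Everything below also holds for the constant step $s_*=2/(\lambda_{k_{\rm pc}+1}^2+\lambda_p^2)$. The next result is the classical steepest descent estimate, which appears in squared form as [9, Theorem 2].

**Theorem 2.** *The output of LING lies in $\operatorname{col}(A)$ and satisfies*

$$
\|\mathbf H_Ay-\hat y\|\le r_A^{\,t_2}\|y\|,\qquad r_A=\frac{\lambda_{k_{\rm pc}+1}^2-\lambda_p^2}{\lambda_{k_{\rm pc}+1}^2+\lambda_p^2}.
$$

**Proof.** Both terms of $\hat y$ lie in $\operatorname{col}(A)$. The error $f_t=\mathbf H_Ay-Py-A\beta_t$ satisfies $\|f_0\|\le\|y\|$ and

$$f_{t+1}=(I-s_tAA^\top)f_t.\tag{7}$$

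It starts, and hence stays, in the span of the left singular vectors numbered $k_{\rm pc}+1,\dots,p$. On this span $I-s_*AA^\top$ has norm $r_A$. Line search does at least as well as $s_*$, since $\|y-Py-A\beta_{t+1}\|^2=\|f_{t+1}\|^2+\|y-\mathbf H_Ay\|^2$. Thus $\|f_{t+1}\|\le r_A\|f_t\|$. ∎

**Remark 2.** The rate $r_A$, which is the one used in [9], treats the top singular vectors as exact. If $P$ projects onto an arbitrary subspace of $\operatorname{col}(A)$, such as one found by a randomized SVD, the same proof works with $\lambda_1$ in place of $\lambda_{k_{\rm pc}+1}$ throughout.

### 4.2 Error Analysis of L-CCA

L-CCA is Algorithm 1 with a standard Gaussian $\mathbf G$ and $m=2t_1$. Each $\mathbf W_j$ is obtained by applying LING to the columns of $\mathbf Q_{j-1}$, with $A=\mathbf Y$ for odd $j$ and $A=\mathbf X$ for even $j$. The output is $\hat{\mathbf X}_{t_1}=\mathbf Q_{2t_1}$. Since LING runs on both data matrices, its rate is $r=\max(r_{\mathbf X},r_{\mathbf Y})$.

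**Theorem 3.** *Suppose $d_k>d_{k+1}$ and $\mathbf X_*^\top\mathbf{XG}$ is nonsingular, the latter being true with probability one. Let $\theta$ be as in Theorem 1. For all $t_1,t_2\ge1$,*

$$
\operatorname{dist}(\hat{\mathbf X}_{t_1},\mathbf X_*)\le C_1\Big(\frac{d_{k+1}}{d_k}\Big)^{2t_1}+C_2\,\frac{d_k^2}{d_k^2-d_{k+1}^2}\,r^{t_2},
\qquad C_1=\tan\theta,\quad C_2=\frac{16\sqrt k}{d_k\cos\theta}.
$$

**Proof.** By Theorem 2, each of the $k$ columns of $\mathbf W_j-\mathbf H_j\mathbf Q_{j-1}$ has length at most $r^{t_2}$. Apply Theorem 1 with $\varepsilon=\sqrt k\,r^{t_2}$, and use $1/(d_k-d_{k+1})\le2d_k/(d_k^2-d_{k+1}^2)$. ∎

The constants do not involve $t_1$, $t_2$ or the gap $d_k-d_{k+1}$. The inequality printed in [9] holds with these constants if each fit uses $2t_2$ gradient steps instead of $t_2$.

## 5 Examples

### 5.1 The Exponent of $r$

Take $k=1$, $k_{\rm pc}=0$, and let $e_i$ be the standard basis vectors of $\mathbb R^3$. Put

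$$
w=\frac{e_1+2e_2}{\sqrt5},\qquad \mathbf X=[\,2e_1,\ e_2\,],\qquad \mathbf Y=[\,2w,\ e_3\,].
$$

Both matrices have singular values $2$ and $1$, so $r_{\mathbf X}=r_{\mathbf Y}=3/5$ and $s_*=2/5$. Also $d_1=1$, $d_2=0$ and $\mathbf X_*=w$.

**Theorem 4.** *For these data, almost surely, every $t_1\ge1$ and every odd $t_2$ satisfy*

$$\operatorname{dist}(\hat{\mathbf X}_{t_1},\mathbf X_*)\ge\tfrac45\,r^{t_2}.$$

**Proof.** Suppose a round trip starts from $z\in\operatorname{col}(\mathbf X)$ with $w^\top z\ne0$. This holds almost surely for the first one.

In the fit on $\mathbf Y$, the initial error $f_0=(w^\top z)w$ is an eigenvector of $\mathbf{YY}^\top$ with eigenvalue $4$. By (7), LING returns $f_0$ with line search and $(1+r^{t_2})f_0$ with the constant step. In both cases QR gives $\pm w$, and we may take the sign to be positive.

In the fit on $\mathbf X$, we have $f_0=w$ and $K=\mathbf{XX}^\top=\operatorname{diag}(4,1,0)$. At any nonzero multiple $f$ of $(\pm1,2,0)$, line search selects the step $f^\top Kf/\|Kf\|^2=8/20=s_*$. Each step therefore multiplies the first coordinate of the error by $-r$ and the second by $r$. This is the familiar zigzag of steepest descent. With $\eta=r^{t_2}$, the output is

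$$
v=w-\eta\,\frac{-e_1+2e_2}{\sqrt5}=\Big(1-\frac{3\eta}5\Big)w+\frac{4\eta}5\cdot\frac{2e_1-e_2}{\sqrt5}.
$$

The last two terms are orthogonal, so $\|v\|^2=1-6\eta/5+\eta^2\le1$ and $\operatorname{dist}(v,w)\ge4\eta/5$. Since $w^\top v\ne0$, the same argument applies to every later round trip. ∎

For these data the bound printed in [9] equals $C_2r^{2t_2}$. It therefore fails for large odd $t_2$, even if the constants depend on $\mathbf X$, $\mathbf Y$ and $\mathbf G$. The same is true with $r^{ct_2}$ for any $c>1$.

**Remark 3.** The failure does not depend on having $d_2=0$ or $k_{\rm pc}=0$. Work in $\mathbb R^5$ with $k_{\rm pc}=1$ and any $0<d<1$. Append the column $3e_4$ to $\mathbf X$ and the column $3(de_4+\sqrt{1-d^2}\,e_5)$ to $\mathbf Y$. Then $d_2=d$, the rate $r$ is unchanged, and LING handles the new directions exactly. Each round trip ends at a nonzero multiple of $v$ plus a multiple of $e_4$, and the latter can only increase the angle to $w$. Letting $t_1\to\infty$ gives the same contradiction.

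### 5.2 The Gap and the Starting Angle

For a general solver, the second term of Theorem 1 is sharp up to the factor $8$. Take $k=1$, $p_1,p_2\ge2$, and $\mathbf Q_0=x_1\cos\theta+x_2\sin\theta$ with $0<\theta<\pi/2$. The projection $\mathbf H_{\mathbf Y}\mathbf Q_0=d_1y_1\cos\theta+d_2y_2\sin\theta$ lies at distance

$$\varepsilon=(d_1-d_2)\sin\theta\cos\theta$$

from the line through $y_1\cos\theta+y_2\sin\theta$. A solver of accuracy $\varepsilon$ may return the nearest point of that line, which is nonzero, and do the same on the way back. The distance to the target then equals $\sin\theta=\varepsilon/((d_1-d_2)\cos\theta)$ for every $m$. Related stalling examples for the power method with momentum appear in [1].

## 6 Conclusion and Future Work

The error bound for L-CCA follows from the two scalar recurrences (4) and the convexity inequality (6). The argument applies to any LS solver with bounded error, and for LING it gives the best possible exponent of $r$. It would be interesting to find a similar pair of recurrences for alternating least squares with momentum [1, 12].
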